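# A Short Consistency Proof for Information Gradient Sampling in Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider Bayesian ranking and selection under the Information Gradient (IG) policy, which measures the alternative whose next reward is most informative about the identity of the best one. Delshad and Khademi (2020) proved that IG is consistent for normal rewards and independent beliefs, with known or unknown sampling variances. We give one short proof for both cases. Pinsker's inequality and two sign reflections bound the information gain of an alternative from below by an explicit positive quantity. Since the total information to be gained is finite, this bound forces every alternative to be sampled infinitely often. The argument needs no limiting belief state, no continuity of the information gain, and no moment condition. It also removes the original restriction on the shape parameter and allows any prior on each sampling variance.

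**KEYWORDS**

Ranking and Selection; Information Gradient; Consistency; Pinsker's Inequality.

## 1. Introduction

### 1.1. Consistency in Ranking and Selection

In ranking and selection (R&S), a decision maker (DM) spends a budget of noisy samples on finitely many alternatives and then recommends the one believed to have the largest mean. An adaptive policy could abandon the best alternative after a few unlucky samples. Consistency rules this out: with probability one, every alternative is sampled infinitely often and the recommendation is eventually correct.

Delshad and Khademi (2020) studied the Information Gradient (IG) policy, which greedily reduces the Shannon entropy of the best alternative. Their main result is that IG is consistent for normal rewards and independent beliefs. Their Theorem 3.3 treats known sampling variances, and their Theorem 3.4 treats normal-gamma priors with shape parameters above $1/2$. We reprove both.

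### 1.2. Motivation behind a Direct Proof

The information gain has no closed form, and it depends on the beliefs about all alternatives. The gain of an abandoned alternative $j$ therefore keeps changing as the others are sampled. The usual response is to study where the beliefs converge and how the gain behaves near that limit, at which some beliefs are degenerate.

This step can be avoided. Whether $j$ is the best depends on the others only through the largest of their true means, $M_j$, and this random variable does not change with time. We bound the gain of $j$ using a strictly positive function that depends only on the belief about $j$, and we evaluate that function at $M_j$. The result is a positive sequence that moves only when $j$ is sampled. Finiteness of the entropy forces its infimum to be zero, so it moves infinitely often.

The contributions are as follows: (1) We derive an explicit lower bound on the information gain of each alternative. (2) We deduce both consistency theorems from it in a few lines. (3) We cover arbitrary priors on the sampling variances with no extra work.

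### 1.3. Background on Consistency Proofs

Frazier and Powell (2011) gave a general sufficient condition for the consistency of Bayesian sampling policies, and Delshad and Khademi (2020) adapted their method to IG. According to the outline in Section 3.2 of the latter paper, on which our comparison relies, the proof considers belief states in which some means are perfectly known. It constructs open neighborhoods of these states in which IG does not keep measuring the known alternatives. Our proof uses no topology on beliefs and no result from either paper.

Bect et al. (2019) proved consistency for a broad class of greedy uncertainty reduction policies by observing that the residual uncertainty is a supermartingale. Their analysis passes to a limiting Gaussian posterior and assumes a known noise variance. We use the same decrease of uncertainty, but only through a telescoping sum of expectations.

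The closest argument to ours is that of Russo and Van Roy (2016, 2018). We borrow from them the combination of Pinsker's inequality with the bound of total information gain by prior entropy. Russo and Van Roy (2018, Section 9.1) apply it to greedy information maximization and bound the expected terminal regret through the information ratio. Their estimates of that ratio assume bounded or sub-Gaussian rewards. Under a normal-gamma prior, however, the predictive reward has a Student $t$ distribution, possibly with infinite variance. We use only the sign of the centered reward and treat one alternative at a time. This gives infinite sampling directly, with no regret analysis.

The observation that an abandoned alternative has a frozen belief is standard. See Frazier et al. (2008) and, for a recent use with a different policy, Goldberger and Rudi (2026, Lemma 7). Sign reflection is also a standard device. What we add is the bound in Proposition 3.2 and its evaluation at the true $M_j$, which replaces the analysis of the other alternatives' beliefs.

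**Paper organization.** Section 2 sets up the model and recalls two textbook facts. Section 3 states the results, and Section 4 closes with a summary. Complete proofs are in the Supplementary Material, which follows the references.

## 2. Problem Formulation

Let $\mathcal A=\{1,\dots,J\}$ with $J\ge2$. Alternative $j$ has mean $\theta_j$ and sampling standard deviation $\sigma_j>0$. Its $k$th sample is $\theta_j+\sigma_jZ_{j,k}$, where the $Z_{j,k}$ are independent standard normal variables, independent of the parameters. Under the prior, the pairs $(\theta_j,\sigma_j)$ are independent, $\sigma_j$ has any distribution on $(0,\infty)$, and

$$
\theta_j\mid\sigma_j\sim\mathcal N\big(\mu_j^0,\ \sigma_j^2/\kappa_j^0\big),\qquad \mu_j^0\in\mathbb R,\quad\kappa_j^0>0. \tag{1}
$$

Both settings of Delshad and Khademi (2020) are special cases:

- **Known variances.** Each $\sigma_j$ is a constant. A prior variance $\Sigma^0_{jj}>0$ for $\theta_j$ corresponds to $\kappa_j^0=\sigma_j^2/\Sigma^0_{jj}$.
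- **Unknown variances.** Each precision $\sigma_j^{-2}$ has a gamma distribution with shape $\alpha_j^0$ and rate $\alpha_j^0/\lambda_j^0$.

The best alternative $J^*=\arg\max_j\theta_j$ is almost surely unique. As usual in Bayesian R&S, probabilities refer to the joint law of the parameters, the samples, and any randomization by the DM.

Let $\mathcal F^n$ be generated by the first $n$ actions and rewards, and write $\mathbb P^n$ and $\mathbb E^n$ for posterior probability and expectation given $\mathcal F^n$. Actions depend only on past data and independent randomization. The likelihood is therefore proportional to a product with one factor per alternative, involving only that alternative's parameters and rewards. Bayes' rule and completion of the square give the usual two properties.

**(P1)** Under $\mathbb P^n$ the pairs $(\theta_j,\sigma_j)$ are independent. The posterior of $(\theta_j,\sigma_j)$ changes only when $j$ is sampled.

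**(P2)** If $j$ has received $n_j$ samples with average $\hat m_j^n$, then under $\mathbb P^n$,

$$
\theta_j\mid\sigma_j\sim\mathcal N\Big(\mu_j^n,\ \frac{\sigma_j^2}{\kappa_j^0+n_j}\Big),\qquad
\mu_j^n=\frac{\kappa_j^0\mu_j^0+n_j\hat m_j^n}{\kappa_j^0+n_j}. \tag{2}
$$

The DM recommends $\hat J^n\in\arg\max_j\mu_j^n$. Here $\mu_j^n$ is the center of symmetry of the posterior of $\theta_j$, and hence its mean whenever the mean exists.

Let $p_j^n=\mathbb P^n(J^*=j)$ and $H^n=-\sum_jp_j^n\log p_j^n$, with natural logarithms, so that $0\le H^n\le\log J$. Let $y_j=\theta_j+\epsilon_j$ be a prospective sample of $j$, where $\epsilon_j/\sigma_j$ is a fresh independent standard normal variable. The information gain of $j$ is

$$
\nu_j^n=H^n-\mathbb E^n\Big\{-\sum_{i\in\mathcal A}\mathbb P^n(J^*=i\mid y_j)\log\mathbb P^n(J^*=i\mid y_j)\Big\}. \tag{3}
$$

The IG policy samples $a^n\in\arg\max_j\nu_j^n$. Ties may be broken at random or by any rule based on past data.

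We use two textbook facts about the Kullback–Leibler divergence $D$. First, expected entropy reduction equals mutual information (Gray 2011, Lemma 5.5.6). That is, $\nu_j^n=D(P\|Q)$, where $P$ is the law of $(J^*,y_j)$ under $\mathbb P^n$ and $Q$ is the product of its marginals. Second, Pinsker's inequality (Tsybakov 2009, Lemma 2.5) gives, for any probability measures $P,Q$ and any measurable $f$ with $|f|\le1$,

$$
\Big|\int f\,dP-\int f\,dQ\Big|\le\sqrt{2D(P\|Q)}. \tag{4}
$$

## 3. IG Analysis

### 3.1. Bounds on the Information Gain

The first proposition is the familiar entropy budget. At every epoch, IG gains at least as much as alternative $j$ would offer, and it cannot expect to gain more than $\log J$ in total.

**Proposition 3.1.** *Under IG, $\sum_{n\ge0}\mathbb E\,\nu_j^n\le\log J$ for every $j\in\mathcal A$.*

For a bound in the other direction, let $M_j=\max_{i\ne j}\theta_i$. Suppose the DM guesses that $j$ is the best exactly when $y_j>\mu_j^n$. This guess is certainly right if $|\theta_j-\mu_j^n|$ exceeds both $|\epsilon_j|$ and $|M_j-\mu_j^n|$. Otherwise, by symmetry, it is right half of the time. Its advantage over a coin toss yields the following bound.

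**Proposition 3.2.** *Under any policy, for every $j\in\mathcal A$ and $n\ge0$,*

$$
\mathbb P^n\Big(|\theta_j-\mu_j^n|>\max\big\{|\epsilon_j|,\,|M_j-\mu_j^n|\big\}\Big)\le\sqrt{2\nu_j^n}. \tag{5}
$$

### 3.2. Consistency

The event in (5) involves the other alternatives only through $M_j$. With $M_j$ held fixed, its probability is positive and stays constant until $j$ is sampled again. Together with Proposition 3.1, this gives the main result.

**Theorem 3.3.** *In the model of Section 2, the IG policy is consistent. Almost surely, it samples every alternative infinitely often, $\mu_j^n\to\theta_j$ for every $j$, and $\hat J^n=J^*$ for all sufficiently large $n$. In particular, this holds for known sampling variances, and for normal-gamma priors with any shapes $\alpha_j^0>0$.*

Theorem 3.3 contains Theorems 3.3 and 3.4 of Delshad and Khademi (2020). The corollary below expresses it in terms of the probability of correct selection, the entropy, and the expected opportunity cost.

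**Corollary 3.4.** *Under IG, $\mathbb P^n(J^*=\hat J^n)\to1$ and $H^n\to0$. If $\mathbb E\sigma_j<\infty$ for every $j$, then also $\mathbb E^n\{\theta_{J^*}-\theta_{\hat J^n}\}\to0$. All three limits hold almost surely and in mean.*

For a normal-gamma prior, $\mathbb E\sigma_j<\infty$ exactly when $\alpha_j^0>1/2$. The original shape restriction thus makes the means integrable, but it is not needed for exploration.

## 4. Conclusion

We derived the consistency of IG from the entropy budget and one inequality obtained by sign reflection. The reflections are valid conditionally on the sampling variance, so a single proof covers known and unknown variances. Like the original theorems, our result assumes independent beliefs and concerns the exact IG policy rather than its numerical approximations.

## Supplementary Material

**Proof of Proposition 3.1.** Since IG chooses a maximizer of (3),

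$$
\nu_j^n\le\max_i\nu_i^n=H^n-\mathbb E^nH^{n+1}.
$$

Take expectations and sum over $n<N$. The right side telescopes to $H^0-\mathbb EH^N\le\log J$. ∎

**Proof of Proposition 3.2.** Work under $\mathbb P^n$, and put $U=\theta_j-\mu_j^n$, $T=M_j-\mu_j^n$, and $\epsilon=\epsilon_j$. By (P1) and (P2), given $(\sigma_j,T)$, the variables $U$ and $\epsilon$ are independent, centered, nondegenerate normals. Hence negating either $U$ or $\epsilon$ preserves the law of $(U,\epsilon,T)$, and $|U|$ almost surely differs from $|\epsilon|$ and $|T|$.

Let $P$ be the law of $(J^*,y_j)$, let $Q$ be the product of its marginals, and set

$$
f(i,y)=\big(2\cdot\mathbf 1\{i=j\}-1\big)\operatorname{sgn}(y-\mu_j^n).
$$

Since $y_j-\mu_j^n=U+\epsilon$ is symmetric, $\int f\,dQ=0$. Since $J^*=j$ exactly when $U>T$, almost surely

$$
f(J^*,y_j)=\operatorname{sgn}(U-T)\operatorname{sgn}(U+\epsilon)=
\begin{cases}
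\operatorname{sgn}(U-T)\operatorname{sgn}(\epsilon), & |U|<|\epsilon|,\\
-\operatorname{sgn}(T)\operatorname{sgn}(U), & |\epsilon|<|U|<|T|,\\
1, & |U|>\max\{|\epsilon|,|T|\}.
\end{cases}
$$

Both reflections preserve each region. The first expression is odd in $\epsilon$ and the second is odd in $U$, so neither contributes to the expectation. Thus $\int f\,dP$ is the probability of the third region, which is the left side of (5). Now apply (4) with $D(P\|Q)=\nu_j^n$. ∎

**Proof of Theorem 3.3.** Fix $j$, and for $x\in\mathbb R$ define

$$
q^n(x)=\mathbb P^n\Big(|\theta_j-\mu_j^n|>\max\big\{|\epsilon_j|,\,|x-\mu_j^n|\big\}\Big).
$$

Under $\mathbb P^n$, given $(\sigma_j,\epsilon_j)$, the variable $\theta_j$ is a nondegenerate normal, so $q^n(x)>0$ for every $x$. The function $q^n$ is determined by the posterior of $(\theta_j,\sigma_j)$, so by (P1) it changes only when $j$ is sampled.

Evaluate these functions at the true $M_j$, and let $W=\inf_nq^n(M_j)\ge0$. Under $\mathbb P^n$, the variable $M_j$ is independent of $(\theta_j,\epsilon_j)$, so $\mathbb E^n\{q^n(M_j)\}$ equals the left side of (5). The tower property, Proposition 3.2, Jensen's inequality, and Proposition 3.1 give

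$$
\mathbb EW\le\mathbb E\,q^n(M_j)\le\mathbb E\sqrt{2\nu_j^n}\le\sqrt{2\,\mathbb E\nu_j^n}\longrightarrow0.
$$

Hence $W=0$ almost surely. But if $j$ is sampled only finitely often, then $W$ is the minimum of finitely many positive numbers. Therefore $j$ is sampled infinitely often, almost surely.

The strong law of large numbers for $(Z_{j,k})_{k\ge1}$ now gives $\hat m_j^n\to\theta_j$, and (2) gives $\mu_j^n\to\theta_j$. This holds for each of the finitely many alternatives, and $J^*$ is unique, so $\hat J^n=J^*$ for all large $n$. ∎

**Proof of Corollary 3.4.** By Theorem 3.3, $\theta=(\theta_1,\dots,\theta_J)$ is almost surely a function of the infinite history. Lévy's upward theorem therefore gives $\mathbb E^ng(\theta)\to g(\theta)$, almost surely and in mean, whenever $g(\theta)$ is integrable.

Taking $g(\theta)=\mathbf 1\{J^*=j\}$ shows that $p_j^n\to\mathbf 1\{J^*=j\}$. Since $\hat J^n=J^*$ eventually, the first two limits hold almost surely, and in mean by boundedness.

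If every $\mathbb E\sigma_j$ is finite, then every $\theta_j$ is integrable by (1). In

$$
\mathbb E^n\{\theta_{J^*}-\theta_{\hat J^n}\}=\mathbb E^n\max_j\theta_j-\max_j\mathbb E^n\theta_j,
$$

both terms on the right then converge to $\max_j\theta_j$, almost surely and in mean. ∎
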